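# Sharp growth conditions for the matrices in a hybrid algorithm for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorem for the hybrid Newton-projection algorithm assumes that its positive semidefinite matrices $G_k$ are bounded. We determine how far this assumption can be relaxed. For locally $\nu$-Hölder mappings satisfying a Minty-type inequality on $\mathbb R^n$, bounds $\|G_k\|\le M_k$ with $M_k\ge1$ guarantee convergence if $\sum_kM_k^{-2-2/\nu}=\infty$, and for $n\ge3$ only then. The exponent is halved for symmetric matrices. For $n\ge3$ we also obtain matching upper and lower bounds on the number of iterations. These lower bounds hold for monotone mappings and for every line search that yields a separating hyperplane. For merely continuous mappings and $n\ge2$, no bound tending to infinity suffices. For unconstrained equations in the plane and $\nu<1$, monotone mappings tolerate strictly faster polynomial growth than mappings satisfying only the Minty-type inequality, and we find both thresholds.

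**MSC:** 65H10; 90C30; 90C60

**Keywords:** nonlinear equations; projection method; unbounded matrices; global convergence; lower bound

## 1 Introduction

Given a continuous mapping $F:\mathbb R^n\to\mathbb R^n$ and a closed convex set $C\subset\mathbb R^n$, we study the problem
$$x^*\in C,\qquad F(x^*)=0.\tag{1.1}$$
Its solution set $S$ is always assumed to be nonempty and to satisfy the Minty-type inequality
$$\langle F(y),y-x^*\rangle\ge0\quad\text{for all }y\in\mathbb R^n,\ x^*\in S.\tag{1.2}$$
Monotone mappings on $\mathbb R^n$ satisfy (1.2), and so do pseudomonotone ones [1]. Occasionally we also require that, for some $x^*\in S$,
$$\langle F(y),y-x^*\rangle>0\quad\text{for all }y\in C\setminus S.\tag{1.3}$$
This is true for gradients of convex functions and for strictly monotone mappings.

Solodov and Svaiter [2] solve monotone equations by a regularized Newton step with a positive semidefinite matrix $G_k$, followed by a line search and a projection. Their method was developed further in [3, 4], and Zheng [5] replaced monotonicity by the Minty-type inequality. The global theorems in [2, 5] allow any choice of the matrices, provided that
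$$\sup_k\|G_k\|<\infty.\tag{1.4}$$
This can be hard to verify when the matrices come from an updating formula. Zhou and Li [6] avoid (1.4) for Lipschitz monotone equations by using special properties of the BFGS update.

The analogous question for trust-region methods in minimization is classical. By the work of Powell [7] and Toint [8], it suffices that $\sum_k(1+\max_{j\le k}\|G_j\|)^{-1}=\infty$. Sharp complexity bounds under polynomial growth are given in [9]. These results motivated the present paper. We know of no comparable result for the hybrid algorithm.

We find the exact replacement for (1.4). For locally $\nu$-Hölder mappings, $0<\nu\le1$, Table 1 lists the exponents $p\ge0$ for which $\|G_k\|=O(k^p)$ guarantees convergence. Each condition shown is necessary and sufficient.

**Table 1 Admissible growth exponents**

| Class of mappings | General $G_k$ | Symmetric $G_k$ |
|---|---|---|
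| (1.2), or monotone; $n\ge3$ | $p\le\frac{\nu}{2+2\nu}$ | $p\le\frac{\nu}{1+\nu}$ |
| (1.2) and (1.3), or convex gradients; $n\ge2$ | $p\le\frac{\nu}{1+\nu}$ | $p\le\frac{2\nu}{1+\nu}$ |
| (1.2); $C=\mathbb R^2$, $\nu<1$ | $p\le\frac{\nu}{2+2\nu}$ | not determined |
| Monotone; $C=\mathbb R^2$, $\nu<1$ | $p\le\frac14$ and $p<\frac{\nu}{1+2\nu}$ | not determined |

The first two rows follow from series criteria proved in Sections 3 and 4. Those sections also give the worst-case number of iterations for the first row and treat merely continuous mappings. The last two rows, proved in Section 5, show that passing from monotonicity to (1.2) has a cost in the plane.

## 2 Preliminaries and algorithms

A matrix $G$, symmetric or not, is called positive semidefinite if $\langle Gv,v\rangle\ge0$ for all $v$. We write $\Pi_\Omega$ for the projection onto $\Omega$ and $J$ for the rotation of the plane through $\pi/2$. The notation $X\lesssim Y$ means $X\le KY$ with a constant $K$ independent of the iteration, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

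The following is the algorithm of [5], with its half-space written in an equivalent form.

**Algorithm 2.1** Fix $x^0\in C$, $\kappa_0\in[0,1)$, $\lambda,\beta\in(0,1)$, $\gamma_1,\gamma_2>0$, and $a,b\ge0$ with $a+b>0$. For $k=0,1,\dots$, stop if $F(x^k)=0$, and otherwise proceed as follows.

Step 1. Put $\mu_k=\gamma_1\|F(x^k)\|^{1/2}$ and $\sigma_k=\min\{\kappa_0,\gamma_2\|F(x^k)\|^{1/2}\}$. Select a positive semidefinite $G_k$ and find $d^k$ with
$$F(x^k)+(G_k+\mu_kI)d^k=r^k,\qquad\|r^k\|\le\sigma_k\mu_k\|d^k\|.\tag{2.1}$$

Step 2. Put $\delta_k=\|d^k\|$ and $u^k=d^k/\delta_k$. Set $y^k=x^k+\ell_ku^k$, where $\ell_k$ is the first of the numbers $\ell=\delta_k,\beta\delta_k,\beta^2\delta_k,\dots$ for which
$$-\langle F(x^k+\ell u^k),u^k\rangle\ge\lambda(1-\sigma_k)\mu_k\delta_k.\tag{2.2}$$

Step 3. Set $x^{k+1}=\Pi_{C_k}(x^k-\alpha_kF(y^k))$, where
$$\alpha_k=\frac{\langle F(y^k),x^k-y^k\rangle}{\|F(y^k)\|^2},\qquad C_k=\{x\in C: a\langle F(x^k),x-x^k\rangle+b\langle F(y^k),x-y^k\rangle\le0\}.$$

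The parameters are arbitrary but fixed throughout. We say that a run *succeeds* if it stops or converges to a point of $S$, and that it *fails* otherwise. We abbreviate
$$f_k=\|F(x^k)\|,\qquad c_k=-\langle F(x^k),u^k\rangle,\qquad g_k=-\langle F(y^k),u^k\rangle,$$
$$s_k=\alpha_k\|F(y^k)\|=\frac{\ell_kg_k}{\|F(y^k)\|}.$$
The index $k$ is dropped when we discuss a single iteration.

**Lemma 2.1** *We have*
$$c_k\ge(1-\sigma_k)\mu_k\delta_k,\qquad f_k\le(\|G_k\|+2\mu_k)\delta_k.\tag{2.3}$$
*If $G_k$ is symmetric, then also*
$$f_k^2\le\Big(2\|G_k\|+\frac{8\mu_k}{1-\kappa_0}\Big)c_k\delta_k.\tag{2.4}$$

*Proof* By (2.1), $c\delta\ge\langle Gd,d\rangle+(1-\sigma)\mu\delta^2$ and $f\le\|Gd\|+2\mu\delta$. This gives (2.3). For symmetric $G$ we have $\|Gd\|^2\le\|G\|\langle Gd,d\rangle$. Hence $f^2\le2\|G\|\langle Gd,d\rangle+8\mu^2\delta^2$, and (2.4) follows. □

By (2.3) and continuity, the line search terminates. The next lemma is the usual Fejér estimate [2, 5], with one extra term retained. It uses (1.2) at $y^k$, which may lie outside $C$. For this reason we impose (1.2) on $\mathbb R^n$, whereas [5] states it on $C$.

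**Lemma 2.2** *For every $x^*\in S$,*
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-s_k^2-2\alpha_k\langle F(y^k),y^k-x^*\rangle.\tag{2.5}$$
*If $C=\mathbb R^n$ and $\langle F(x^k),F(y^k)\rangle\ge0$, then $x^{k+1}=x^k-\alpha_kF(y^k)$ and equality holds in (2.5).*

*Proof* The right side of (2.5) equals $\|x^k-\alpha_kF(y^k)-x^*\|^2$, and $x^*\in C_k$ by (1.2). Thus (2.5) follows from the nonexpansiveness of the projection. The affine function defining $C_k$ takes the value $-a\alpha_k\langle F(x^k),F(y^k)\rangle$ at $x^k-\alpha_kF(y^k)$, which proves the second assertion. □

**Lemma 2.3** *The sequences $\{x^k\}$ and $\{d^k\}$ are bounded, and $\sum_ks_k^2<\infty$. If the run fails, then*
$$\inf_kf_k>0,\qquad s_k\gtrsim\ell_k\delta_k,\qquad\ell_k\to0.$$

*Proof* The first assertion follows from (2.5) and $(1-\kappa_0)\mu_k\delta_k\le c_k\le f_k$. If $\inf_kf_k=0$, then the run stops or has an accumulation point in $S$. In the latter case (2.5) forces convergence to that point. In a failing run, therefore, $\mu_k\gtrsim1$, and (2.2) gives $s_k\gtrsim\ell_k\delta_k\ge\ell_k^2$. □

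## 3 Convergence analysis

We first bound $s_k$ from below, and then derive the convergence criteria. Let $M_k\ge\max\{1,\|G_k\|\}$. For $0<\nu\le1$ define
$$(q,w)=\begin{cases}\big(2+\frac2\nu,\ 1+\frac3\nu\big)&\text{for general matrices},\\[2pt]\big(1+\frac1\nu,\ \frac12+\frac5{2\nu}\big)&\text{for symmetric matrices}.\end{cases}\tag{3.1}$$

**Lemma 3.1** *Let $x^*\in S$, and let $F$ be $\nu$-Hölder with constant $L$ on a ball containing $x^*$ and all segments $[x^k,x^k+d^k]$. Then*
$$\ell_k\gtrsim\min\{\delta_k,c_k^{1/\nu}\},\qquad s_k^2\gtrsim f_k^wM_k^{-q}.\tag{3.2}$$
*The constants depend only on $\nu$, $L$, $\|x^0-x^*\|$ and the parameters.*

*Proof* Both $f_k$ and $\mu_k$ are bounded, since $f_k\le L\|x^0-x^*\|^\nu$. Put $\theta=\mu f/M$ in the general case and $\theta=f\sqrt{\mu/M}$ in the symmetric case. Lemma 2.1 gives $c\mu\delta\gtrsim\theta^2$ in both cases. Since $c\gtrsim\mu\delta$, it follows that $c\gtrsim\theta$. Also $\theta\lesssim1$.

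Let $\ell_*=((1-\lambda)c/L)^{1/\nu}$. A trial length $\ell\le\ell_*$ satisfies $-\langle F(x+\ell u),u\rangle\ge\lambda c$, so it passes (2.2).

If $\delta\le\ell_*$, then $\ell=\delta$, $g\ge\lambda c$ and $\|F(y)\|\le2f$. Thus
$$sf\gtrsim c\delta\gtrsim c\mu\delta\gtrsim\theta^2\gtrsim\theta^{1+1/\nu}.$$

If $\delta>\ell_*$, then $\ell\ge\beta\ell_*$. Since $t/(f+Lt^\nu)$ increases with $t$,
$$sf\ge\frac{f\ell g}{f+L\ell^\nu}\ge\frac{\beta\ell_*g}{2}\gtrsim c^{1/\nu-1}\cdot c\mu\delta\gtrsim\theta^{1+1/\nu}.$$
Substituting the value of $\theta$ gives (3.2). □

**Theorem 3.1** *Assume (1.2).*

(1) *If $F$ is locally $\nu$-Hölder, then*
$$\min_{j<k}\|F(x^j)\|\lesssim\Big(\sum_{j<k}M_j^{-q}\Big)^{-1/w},\tag{3.3}$$
*with a constant depending only on the data in Lemma 3.1. In particular, the run succeeds if $\sum_kM_k^{-q}=\infty$.*

(2) *If $F$ is locally $\nu$-Hölder and (1.3) holds, the run succeeds if $\sum_kM_k^{-q/2}=\infty$.*

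(3) *If $F$ is merely continuous, the run succeeds if $\liminf_k\|G_k\|<\infty$.*

*Proof* (1) By (2.5) and (3.2), $\sum_jf_j^wM_j^{-q}\lesssim1$. This gives (3.3), and Lemma 2.3 gives the last assertion.

(2) Suppose that the run fails. Then $\sum_ks_k=\infty$ by Lemma 2.3 and (3.2). The accumulation points of $\{x^k\}$ form a compact subset of $C\setminus S$, and $y^k-x^k\to0$. Hence (1.3) gives $\langle F(y^k),y^k-x^*\rangle\gtrsim1$ for large $k$. Since $\alpha_k\gtrsim s_k$, this contradicts (2.5).

(3) Suppose that the run fails. Along a subsequence with bounded $\|G_k\|$, (2.3) gives $\delta_k\gtrsim1$ and $c_k\gtrsim1$. By uniform continuity, all trial lengths below a fixed positive number pass (2.2) on this subsequence. Thus $\ell_k\gtrsim1$ there, contrary to Lemma 2.3. □

**Remark 3.1** Each of the three growth conditions is weaker than (1.4). The idea behind (3), that a subsequence of good iterations is enough, is also used in [6].

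## 4 Lower bounds

We now show that the three growth conditions are sharp. In this section $C=\mathbb R^n$ and $r^k=0$. We allow Step 2 to be replaced by any *separating line search*, meaning any rule that returns $\ell_k>0$ with $g_k>0$. The rule may use full knowledge of $F$ and may take $\ell_k>\delta_k$. Lemma 2.2 remains valid.

**Lemma 4.1** *Let $F(x)\ne0$ and $\mu,M>0$, and let $z$ be a unit vector orthogonal to $F(x)$. There is a positive semidefinite $G$ with $\|G\|=M$ such that $-(G+\mu I)^{-1}F(x)$ has the direction*
$$u=-\xi\frac{F(x)}{\|F(x)\|}+\sqrt{1-\xi^2}\,z,\qquad0<\xi\le\frac\mu M.$$
*There is also a symmetric such $G$ if the bound on $\xi$ is replaced by $2\sqrt{\mu/M}$.*

*Proof* Work in the plane spanned by $F(x)$ and $z$, and let $G$ vanish on its orthogonal complement. For $G=MJ$, the cosine of the angle between $u$ and $(G+\mu I)u$ is $\mu/\sqrt{\mu^2+M^2}$. For $G=\operatorname{diag}(M,0)$ and $u$ proportional to $(\sqrt\mu,\sqrt{M+\mu})$, it is
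$$\frac{2\sqrt{\mu(M+\mu)}}{M+2\mu}\le2\sqrt{\mu/M}.$$
In either case, conjugate $G$ by an orthogonal map that sends $(G+\mu I)u$ to a positive multiple of $-F(x)$ and sends $u$ to the side of $z$. □

Our examples have the form
$$F(v,h)=(\varepsilon Av,\varphi(h)),\qquad(v,h)\in\mathbb R^{n-1}\times\mathbb R,\quad0<\varepsilon\le1,\tag{4.1}$$
where either $n=3$ and $A=J$, or $n=2$ and $A=1$. Here $\varphi$ is an odd increasing homeomorphism of $\mathbb R$ whose inverse $\psi$ is convex on $[0,\infty)$. Thus $F$ is monotone and $S=\{0\}$. The examples extend to higher dimensions by letting $F$ be the identity, and $G_k$ zero, on the additional coordinates.

Given numbers $M_k\ge1$, put
$$\omega_k=\frac{\gamma_1\sqrt{2\varepsilon}}{M_k}\quad\text{(general case)},\qquad\omega_k=2\Big(\frac{\gamma_1\sqrt{2\varepsilon}}{M_k}\Big)^{1/2}\quad\text{(symmetric case)},$$
and $B_k=\psi(8\varepsilon\omega_k)$. We shall arrange that
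$$\omega_k\le\tfrac1{64}\ \text{ for all }k,\qquad\psi(\varepsilon/2)\le\tfrac1{16}.\tag{4.2}$$

Start from $x^0=(v^0,0)$ with $\|v^0\|=1$, and write $x^k=(v^k,h_k)$. By (2.5), $\|v^k\|\le1$. As long as
$$\|v^k\|\ge\tfrac12,\qquad|\varphi(h_k)|\le\varepsilon/2,\tag{4.3}$$
choose $G_k$ by Lemma 4.1 with $M=M_k$. Take $z$ in the plane spanned by $(Av^k,0)$ and $(0,1)$, with negative last coordinate if $h_k\ge0$ and positive last coordinate otherwise. If (4.3) ceases to hold, take $G_k=M_kI$.

**Lemma 4.2** *If (4.2) and (4.3) hold, then $x^{k+1}=x^k-\alpha_kF(y^k)$, and:*

(1) *$\ell_k\le\frac14$, $\varepsilon\alpha_k\le32\omega_k\ell_k$, and $|h_{k+1}|\le\max\{|h_k|,B_k\}$, so that $|\varphi(h_{k+1})|\le\varepsilon/2$;*

(2) *if $|h_k|\le2B_k$, then $\ell_k\le5B_k$;*

(3) *if $|h_k|>2B_k$, then $\frac12|h_k|\le|h_{k+1}|\le|h_k|-\frac12\alpha_k|\varphi(h_k)|$.*

*Proof* By symmetry assume $h\ge0$. Write $u=(\bar u,u_n)$ and $y=(v',h')$. Since $f\le2\varepsilon$, we have $\xi\le\omega$ and $c\le2\varepsilon\omega$. By (4.3), the last coordinate of $z$ is at most $-1/\sqrt2$. Hence $u_n\le-\frac12$ and $\ell\le2(h-h')$. Moreover,
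$$0<g=c-\varepsilon\ell\langle A\bar u,\bar u\rangle-|u_n|\big(\varphi(h)-\varphi(h')\big).$$
Therefore $g\le c$ and
$$0<\varphi(h)-\varphi(h')<4\varepsilon\omega.\tag{4.4}$$
It follows that $h'>-\psi(4\varepsilon\omega)\ge-B/2$, which proves (2). It also follows that $|\varphi(h')|\le\varepsilon/2$, so $\ell\le4\psi(\varepsilon/2)\le\frac14$.

Consequently $\|v'\|\ge\frac14$ and $\langle v,v'\rangle\ge\frac18$, and so $\langle F(x),F(y)\rangle\ge\varepsilon^2/8-\varepsilon^2/32>0$. Lemma 2.2 gives the formula for $x^{k+1}$. Next,
$$\alpha\le\frac{16\ell c}{\varepsilon^2}\le\frac{32\omega\ell}{\varepsilon},\qquad|h_{k+1}-h|=\alpha|\varphi(h')|\le\frac\ell4\le\frac{h-h'}2.$$
If $h'\ge0$, this yields $h/2\le h_{k+1}\le h$. If $h'<0$, then $h<B/2$ by (4.4), and $0\le h_{k+1}\le B$. This proves (1).

Finally, if $h>2B$, then $\varphi(h)>8\varepsilon\omega$. Hence (4.4) gives $\varphi(h')>\varphi(h)/2$, which proves (3). □

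For $\varphi(h)=\operatorname{sgn}(h)|h|^\nu$, condition (4.2) holds whenever $\varepsilon\le\varepsilon_0(\nu,\gamma_1)$, and direct substitution gives
$$\omega_kB_k=K_1\varepsilon^{w/2}M_k^{-q/2},\qquad K_1=K_1(\nu,\gamma_1).\tag{4.5}$$

**Theorem 4.1** *Let $0<\nu\le1$, and consider either case of (3.1). There are $\varepsilon_0,K_0>0$, depending only on $\nu$ and $\gamma_1$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $M_k\ge1$ be any sequence, and let*
$$F(v,h)=(\varepsilon Jv,\ \operatorname{sgn}(h)|h|^\nu),\qquad x^0=(1,0,0).$$
*For every separating line search there are positive semidefinite matrices of the given type, with $\|G_k\|=M_k$, such that*
$$\|F(x^k)\|\ge\frac\varepsilon2\quad\text{whenever}\quad\sum_{j<k}M_j^{-q}\le K_0\varepsilon^{-w}.$$
*In particular, if $\sum_kM_k^{-q}<\infty$, the run fails for all sufficiently small $\varepsilon$.*

*Proof* Consider an iteration satisfying (4.3). We have $v^{k+1}=v-\alpha\varepsilon J(v+\ell\bar u)$ and $\langle\varepsilon Jv,\bar u\rangle+u_3\varphi(h)=-c$. Hence
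$$\|v^{k+1}\|^2\ge\|v\|^2+2\alpha\ell\langle\varepsilon Jv,\bar u\rangle=\|v\|^2+2\alpha\ell\big(|u_3\varphi(h)|-c\big).$$
If $|h|>2B$, then $|u_3\varphi(h)|\ge4\varepsilon\omega\ge c$, so $\|v\|$ does not decrease. Otherwise Lemma 4.2 bounds the decrease of $\|v\|^2$ by
$$2\alpha\ell c\le128\omega^2\ell^2\le3200\omega^2B^2.$$
By (4.5) and induction, (4.3) holds as long as $3200K_1^2\varepsilon^w\sum_{j<k}M_j^{-q}\le\frac34$. For these $k$ we have $\|F(x^k)\|\ge\varepsilon\|v^k\|\ge\varepsilon/2$. □

**Remark 4.1** The Hölder constants of these mappings on any fixed ball are bounded independently of $\varepsilon$, so Theorem 4.1 matches (3.3). For $n\ge3$ and $M_k=(k+1)^p$, the worst-case number of iterations needed to reach $\|F(x^k)\|\le\varepsilon$ is therefore
$$\Theta\big(\varepsilon^{-w/(1-pq)}\big)\ \text{ if }0\le pq<1,\qquad\exp\big(\Theta(\varepsilon^{-w})\big)\ \text{ if }pq=1.$$
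For bounded matrices and Lipschitz mappings, this is $\Theta(\varepsilon^{-4})$ in general and $\Theta(\varepsilon^{-3})$ for symmetric matrices.

**Theorem 4.2** *Let $M_k\ge1$, and consider either type of matrices. Suppose that one of the following holds:*

(1) *$0<\nu\le1$, the sequence $M_k$ is nondecreasing, and $\sum_kM_k^{-q/2}<\infty$;*

(2) *$M_k\to\infty$.*

*Then there is a strictly convex $C^1$ function on $\mathbb R^2$, minimized at $0$, whose gradient $F$ has the following property. For every separating line search, some run with $\|G_k\|\le M_k$ converges to a point that is not a solution. In case (1), $F$ is locally $\nu$-Hölder.*

*Proof* In case (2), replace $M_k$ by $\inf_{j\ge k}M_j$. Thus $M_k$ is nondecreasing in both cases. Use (4.1) with $A=1$ and $v^0=1$, and put $V(t)=\int_0^td\tau/\varphi(\tau)$. Suppose first that $V$ is finite.

While (4.3) holds, the numbers $m_k=\max\{|h_k|,B_k\}$ are nonincreasing by Lemma 4.2(1). If $|h_k|\le2B_k$, then $\varepsilon\alpha_k\le160\omega_kB_k$. Otherwise Lemma 4.2(3) gives $m_k=|h_k|$, $m_{k+1}=|h_{k+1}|$ and
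$$\alpha_k\le\frac{2(m_k-m_{k+1})}{\varphi(m_k)}\le2\big(V(m_k)-V(m_{k+1})\big).$$
Summing over these iterations, we obtain
$$\sum_k\varepsilon\alpha_k\le160\sum_{k=0}^\infty\omega_kB_k+2\varepsilon V(B_0).\tag{4.6}$$
Also $0\le v^k-v^{k+1}\le\frac54\varepsilon\alpha_k$. If the right side of (4.6) is at most $\frac14$, induction shows that (4.3) holds forever. Then $\sum_k\alpha_k<\infty$, and $x^k$ converges to a point with $v\ge\frac12$. It remains to choose $\varphi$ and $\varepsilon$.

In case (1), take $\varphi(h)=\operatorname{sgn}(h)|h|^\nu$. If $\nu<1$, then $V$ is finite, and the right side of (4.6) tends to zero with $\varepsilon$ by (4.5). If $\nu=1$, then (4.4) gives $\ell_k\le8\varepsilon\omega_k=B_k$ at every iteration. Thus (4.6) holds without its last term, and the same conclusion follows.

In case (2), fix $\varepsilon$ so that $\omega_0\le\frac1{64}$. The numbers $z_k=8\varepsilon\omega_k$ tend to zero, so we may define, for $t\ge0$,
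$$\psi(t)=\frac1{36}\sum_{j=0}^\infty\frac{2^{-j}(t-2^{-j})_+}{1+\sum_k(z_k-2^{-j})_+}.$$
This is a convex increasing homeomorphism of $[0,\infty)$. It satisfies $\psi(\varepsilon/2)\le\frac1{36}$, $\sum_kB_k\le\frac1{18}$ and
$$V(B_0)=\int_0^{z_0}\frac{\psi'(t)}t\,dt\le\frac1{36}\sum_jj2^{-j}\ln2\le\frac1{18}.$$
Hence (4.2) holds, and the right side of (4.6) is at most $\frac14$. □

**Remark 4.2** For continuous mappings and $n\ge2$, prescribed bounds $\|G_k\|\le M_k$ thus guarantee success exactly when $\liminf_kM_k<\infty$. For Lipschitz mappings and symmetric matrices, the linear growth allowed in [7] suffices under (1.3), but it does not suffice for general monotone equations. The matrices in our examples are chosen adversarially, and we make no claim about a particular updating formula.

## 5 Equations in the plane

Theorem 4.1 uses two coordinates for a rotation and a third to obstruct the line search. In the plane, monotonicity prevents the two effects from being combined so efficiently. Throughout this section $C=\mathbb R^2$, $0<\nu<1$, the line search is (2.2), and the matrices need not be symmetric.

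**Lemma 5.1** *Let $F$ be monotone and locally $\nu$-Hölder. If $\|G_k\|=O(k^p)$ with $0\le p\le\frac14$ and $p<\nu/(1+2\nu)$, then the run succeeds.*

*Proof* Suppose that it fails, and place the origin at a solution. Then $\rho_k=\|x^k\|$ decreases to some $\rho>0$. By Lemmas 2.2 and 2.3, for large $k$ we have $x^{k+1}=x^k-\alpha_kF(y^k)$, $\alpha_k\asymp s_k$ and
$$\rho_k^2-\rho_{k+1}^2=s_k^2+2\alpha_k\langle F(y^k),y^k\rangle.\tag{5.1}$$
Since $p(1+1/\nu)<1$, (3.2) gives $\sum_ks_k=\infty$.

*The iterates wind around a circle.* Let $z$ be an accumulation point. If $\langle F(z),z\rangle>0$, then (5.1) shows that the steps starting in some neighborhood of $z$ have finite total length. The sequence would then eventually stay in that neighborhood, contradicting $\sum_ks_k=\infty$. Hence $\langle F(z),z\rangle=0$, while $F(z)\ne0$.

It follows that $|\langle F(y^k),Jx^k\rangle|\gtrsim1$ for large $k$. The sign of this inner product is eventually constant, because consecutive values differ by $o(1)$. Thus the polar angle of $x^k$ is eventually monotone, with increments of size $\asymp s_k$. Every point of the circle $\|z\|=\rho$ is therefore an accumulation point, and $\langle F(z),z\rangle=0$ on this circle.

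*The mapping is linear inside the circle.* Monotonicity along rays gives $F(z)=\tau(z)Jz$ for $0<\|z\|\le\rho$, with a scalar $\tau(z)$. For two such points, monotonicity reads
$$(\tau(z')-\tau(z))\langle Jz,z'\rangle\ge0.$$
Any point can be reached from any other by counterclockwise turns through angles in $(0,\pi)$, so $\tau$ is constant. The mapping $E=F-\tau J$ is monotone and vanishes on the disc $\|z\|\le\rho$. Comparing an arbitrary $y$ with the points of this disc gives
$$\rho\|E(y)\|\le\langle E(y),y\rangle=\langle F(y),y\rangle.\tag{5.2}$$
Similarly, if $\|v\|\le\rho/2$ and $z$ lies strictly between $v$ and $y$, then
$$\tfrac\rho2\|E(z)\|\le\langle E(z),z-v\rangle\le\langle E(y),z-v\rangle.$$
For $y$ in a fixed bounded set, such points $z$ therefore satisfy
$$\|E(z)\|\le K_2\|E(y)\|.\tag{5.3}$$

*Few iterations backtrack.* Consider $N\le k<2N$ with $N$ large, and put $\epsilon=N^{-p}$. Lemmas 2.1, 2.3 and 3.1 give
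$$\delta_k,c_k\gtrsim\epsilon,\qquad\ell_k\gtrsim\epsilon^{1/\nu},\qquad s_k\gtrsim\epsilon\ell_k.\tag{5.4}$$
If $\ell_k<\delta_k$, the point $\tilde y=x^k+\beta^{-1}\ell_ku^k$ was rejected. Hence
$$\langle E(\tilde y)-E(x^k),u^k\rangle=\langle F(\tilde y)-F(x^k),u^k\rangle>(1-\lambda)c_k.$$
So some $z^k\in\{x^k,\tilde y\}$ satisfies $\|E(z^k)\|\ge\theta\epsilon$, with a constant $\theta>0$.

Call a backtracking iteration *marginal* if $\|E(y^k)\|<\theta\epsilon/K_2$. By (5.1), (5.2) and (5.4), every other backtracking iteration decreases $\rho_k^2$ by $\gtrsim\epsilon^{2+1/\nu}$. There are $O(\epsilon^{-2-1/\nu})$ of those.

Divide the marginal iterations into $O(\log N)$ classes of the form $\ell\le\ell_k<2\ell$. For one class, divide the plane into $O(1/\ell)$ sectors of angle at most $\ell$. Let $i<k$ belong to the class, with $x^i$ and $x^k$ in the same sector. With $e=x^i/\rho_i$, we have $y^i=\rho_ie+O(\ell)$ and $z^k=\rho_ke+O(\ell)$. The point $z^k$ lies between $y^i$ and
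$$v=y^i+\frac{\rho_i}{\rho_i-\rho_k}(z^k-y^i)=O\Big(\frac{\ell}{\rho_i-\rho_k}\Big).$$
If $\|v\|\le\rho/2$, then (5.3) gives $\|E(z^k)\|<\theta\epsilon$, which is false. Hence $\rho_i-\rho_k\lesssim\ell$.

Between the first and last iterations of this class in this sector, (5.1) now gives $\sum s_j^2\lesssim\ell$. By (5.4), $\sum s_j\lesssim\ell\epsilon^{-1-1/\nu}$ over the same period. Since $\ell\gtrsim\epsilon^{1/\nu}$, the iterates pass through the sector $O(\ell\epsilon^{-1-1/\nu})$ times in that period. Each passage contains $O(1/\epsilon)$ iterations of the class, because each of them advances the angle by $\gtrsim\epsilon\ell$.

Summing over sectors and classes, the number of backtracking iterations with $N\le k<2N$ is
$$O(\epsilon^{-2-1/\nu}\log N)=O(N^{p(2+1/\nu)}\log N)=o(N).$$
At least $N/2$ iterations therefore have $\ell_k=\delta_k$. For these, $s_k^2\gtrsim\epsilon^4\ge1/N$. This contradicts $\sum_ks_k^2<\infty$. □

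For the converse results we take $r^k=0$ and use the mappings
$$F(x)=Jx+\eta(\|x\|)\frac{x}{\|x\|},\qquad F(0)=0,\tag{5.5}$$
where $\eta\ge0$ is $\nu$-Hölder and vanishes on $[0,1]$. They are locally $\nu$-Hölder and satisfy (1.2) with $S=\{0\}$. They are monotone if $\eta$ is nondecreasing.

Our iterates will satisfy $1<\rho=\|x\|\le2$ and $\eta(\rho)\le1$, so $f\le3$ and $\mu\le2\gamma_1$. Put $e=x/\rho$. We use the *outward* and *inward* directions
$$u=\pm\sqrt{1-\xi^2}\,e-\xi Je,\qquad\xi>0.$$
At a trial point $y=x+\ell u$ they give
$$-\langle F(y),u\rangle=\xi\rho-\eta(\|y\|)\frac{\langle y,u\rangle}{\|y\|}.\tag{5.6}$$

Every $d=\delta u$ with $c\ge\mu\delta$ is produced by a positive semidefinite matrix with $\|G\|\le3/\delta$. Indeed, identify the plane with $\mathbb C$ and let $G$ be multiplication by $-(F(x)+\mu d)/d$. This number has nonnegative real part and modulus at most $f/\delta$.

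For small $\delta$ we have $\langle F(x),F(y)\rangle>0$. If also $\|y\|\ge1$, then Lemma 2.2 and $\|F(y)\|\ge\|y\|$ yield
$$0<\rho-\|x^{k+1}\|\le s^2+2s\,\eta(\|y\|),\qquad s\le\ell g.\tag{5.7}$$

**Lemma 5.2** *If $p>\frac14$ or $p\ge\nu/(1+2\nu)$, then some monotone, locally $\nu$-Hölder mapping admits a failing run with $\|G_k\|=O(k^p)$.*

*Proof* For $p>\frac14$, take $\eta=0$ and $\|x^0\|=2$. Use outward directions with $\delta_k=\theta(k+1)^{-p}$ and $\xi\rho=\mu_k\delta_k$. By (5.6), the first trial point is accepted. By (5.7), the radius decreases by at most $4\gamma_1^2\delta_k^4$. For small $\theta>0$, it stays above $1$ forever.

For the other case, take $\eta(t)=(t-1)_+^\nu$. Suppose that $\zeta=\rho-1$ is positive and sufficiently small. Put $\bar\delta=\beta^2\zeta^\nu/(8\gamma_1)$, so that $\bar\delta\ge\zeta$. For $\delta\in[\bar\delta,2\beta^{-2}\bar\delta]$, consider the inward direction with
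$$\xi\rho=\lambda(1-\sigma)\mu\delta.$$
It satisfies $c\ge\sqrt{1-\xi^2}\,\zeta^\nu\ge\mu\delta$, and this remains true if $\xi$ is slightly reduced. The ray $x+\ell u$ first meets the unit circle at a length $\Lambda\in[\zeta,2\zeta]$, which depends continuously on $\delta$. It lies in the open unit disc for $\Lambda<\ell\le1$.

The range of $\Lambda/\delta$ contains $[\beta^2\zeta/\bar\delta,\zeta/\bar\delta]$, and hence an interval $[\beta^m,\beta^{m-1}]$ with $m\ge1$. Choose $\delta$ so that $\Lambda/\delta$ is just above $\beta^m$. Then the trial points before $y=x+\beta^m\delta u$ lie in the open unit disc, and we can ensure that $0<\eta(\|y\|)<\zeta\delta$. By (5.6), the test (2.2) holds with equality at the earlier points and strictly at $y$.

Now reduce $\xi$ very slightly, keeping $\delta$ fixed. The earlier points are then rejected and $y$ is accepted. Since $\ell\le2\zeta$ and $g\lesssim\delta$, (5.7) gives
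$$0<\zeta_k-\zeta_{k+1}\lesssim\zeta_k^2\delta_k^2\lesssim\zeta_k^{2+2\nu}.$$
For small $\zeta_0$, all $\zeta_k$ are therefore positive, and the increments of $\zeta_k^{-1-2\nu}$ are bounded. The run fails, and $\|G_k\|\lesssim\zeta_k^{-\nu}=O(k^{\nu/(1+2\nu)})$. □

Without monotonicity, $\eta$ can vanish on many thin annuli, and the iterates can be delayed in each of them.

**Lemma 5.3** *Some locally $\nu$-Hölder mapping satisfying (1.2) admits a failing run with $\|G_k\|=O(k^p)$ for every $p>\nu/(2+2\nu)$.*

*Proof* Fix an integer $N\ge1/\nu$ and a sufficiently large $j_0$. The constants below do not depend on $j$ or $j_0$.

*The mapping.* For $j\ge j_0$, let $I_j=(1+\frac1{j+1},1+\frac1j]$, and let $I_j'$ be its middle half. Put $\Delta=2^{-j}$. Let $W_1<\dots<W_{N+1}$ be the geometric progression from $W_1=j^2\Delta^{1/\nu}$ to $W_{N+1}=\Delta$. Its ratio is at most $1/\Delta$, and it grows exponentially with $j$ because $\nu<1$. For $1\le i\le N$ and $t\in I_j$, define
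$$Z_i=j^2W_i\mathbb Z,\qquad\chi_i(t)=\min\big\{1,\ \Delta^{-1/\nu}(\operatorname{dist}(t,Z_i)-2W_i)_+\big\},$$
$$\eta(t)=\min\Big\{\operatorname{dist}(t,\partial I_j),\ 4\gamma_1\Delta\max_{i\le N}i\chi_i(t)\Big\}.$$
Put $\eta=0$ outside these intervals. On $I_j$, the function $\eta$ is $O(\Delta)$ and has Lipschitz constant $O(\Delta^{1-1/\nu})$. It vanishes at the endpoints, so it is $\nu$-Hölder on $[0,\infty)$. Within distance $\Delta$ of $I_j'$, the second term attains the minimum.

*One iteration.* Let $\rho\in I_j$. If $\rho\in I_j'$, define its *level* as the least $i\in\{1,\dots,N+1\}$ such that $\operatorname{dist}(\rho,Z_l)\le W_l$ for all $i\le l\le N$. Otherwise its level is $N+1$. Use the outward direction with $\xi\rho=\eta(\rho)+2\gamma_1\Delta$. Then $c\ge\mu\delta$ for every $\delta\in(\beta\Delta,\Delta]$. We claim that, at level $i$, such a $\delta$ can be chosen so that
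$$\ell\le6W_i,\qquad\text{and}\qquad\eta(\|y\|)=0\ \text{ if }i=1.\tag{5.8}$$

This is immediate for $i=N+1$. Let $i\le N$, so that $\eta(\rho)\le4\gamma_1\Delta(i-1)$. Along the ray we have $\langle y,u\rangle/\|y\|\ge\sqrt{1-\xi^2}=1-O(\Delta^2)$. A trial point with $\chi_i(\|y\|)=1$ has $\eta(\|y\|)\ge\eta(\rho)+4\gamma_1\Delta$. It makes (5.6) negative and is rejected.

Choose $t_0\in Z_i$ with $|\rho-t_0|\le W_i$, and let
$$T=\{t\in(t_0+2W_i,\rho+\Delta]:\chi_i(t)<1\}.$$
This set is covered by one interval of length at most $W_i/j^2$ at distance at least $W_i$ from $\rho$, together with intervals of length $6W_i$ at distances at least $lj^2W_i/2$, where $1\le l\le\Delta^{-1/\nu}$. Hence
$$\int_T\frac{dt}{t-\rho}\lesssim\frac1j.$$
The derivative of $\|x+\ell u\|$ with respect to $\ell$ lies in $[\frac12,1]$. The lengths with $\|x+\ell u\|\in T$ therefore have $d\ell/\ell$-measure less than $\ln(1/\beta)$. So there is $\delta\in(\beta\Delta,\Delta]$ for which no $\beta^m\delta$ is such a length.

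For this $\delta$, the accepted point satisfies $\rho<\|y\|\le t_0+2W_i\le\rho+3W_i$. Thus $\ell\le6W_i$ and $\chi_i(\|y\|)=0$. If $i=1$, the other functions $\chi_l$ also vanish at $\|y\|$, because $3W_1\le W_l$. This proves (5.8).

Since $g\lesssim\Delta$ and $\eta(\|y\|)\lesssim\Delta$, (5.7) bounds the decrease of the radius by
$$O(W_i\Delta^2)\ \text{ at level }i,\qquad O(W_1^2\Delta^2)\ \text{ at level }1.\tag{5.9}$$
Start with $\|x^0\|=1+1/j_0$. By (5.9), the radius can leave $I_j$ only by entering the upper quarter of $I_{j+1}$. It stays above $1$, and the run fails.

*The time spent in $I_j$.* Call $t\in Z_1$ a *trap* if $[t-\Delta,t+\Delta]\subset I_j'$ and $\operatorname{dist}(t,Z_l)\le W_l/2$ for $2\le l\le N$. There are $\gtrsim j^{-4}/W_N$ points of $Z_N$ at distance at least $2\Delta$ from the complement of $I_j'$. Within $W_l/4$ of each point of $Z_l$ there are $\gtrsim W_l/(j^2W_{l-1})$ points of $Z_{l-1}$. Descending through the lattices gives $\gtrsim j^{-2N-2}/W_1$ distinct traps.

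The radius cannot jump over a trap $t$. To see this, let $\rho\in I_j$ and $\rho>t+W_1$. Let $i$ be the least index in $\{2,\dots,N\}$ with $\rho-t\le W_i/2$, or $i=N+1$ if there is none. Then the level of $\rho$ is at most $i$, and $\rho-t>W_{i-1}/2$. By (5.9), the decrease is $O(\Delta W_{i-1})$, which is less than $(\rho-t)/2$.

Thus the radius enters $[t,t+W_1]$ in its upper half. All points of this interval have level $1$, so passing the trap takes $\gtrsim W_1/(W_1\Delta)^2$ iterations. Summing over the traps, we find that $\|x^k\|\in I_{j+1}$ implies
$$k\gtrsim j^{-2N-2}(W_1\Delta)^{-2}=j^{-2N-6}\,2^{j(2+2/\nu)}.$$
At such an iteration $\|G_k\|\lesssim2^j$. Hence $\|G_k\|=O(k^p)$ whenever $p(2+2/\nu)>1$. □

**Theorem 5.1** *Let $C=\mathbb R^2$, $0<\nu<1$ and $p\ge0$. Consider all runs of Algorithm 2.1 with $\|G_k\|=O(k^p)$ on solvable problems with locally $\nu$-Hölder mappings.*

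(1) *They succeed for all mappings satisfying (1.2) if and only if $p\le\nu/(2+2\nu)$.*

(2) *They succeed for all monotone mappings if and only if $p\le\frac14$ and $p<\nu/(1+2\nu)$.*

*Proof* Part (1) follows from Theorem 3.1(1) and Lemma 5.3. Part (2) follows from Lemmas 5.1 and 5.2. □

**Remark 5.1** The range in (2) is strictly larger than the range in (1) for every $\nu<1$. For $\nu=\frac12$, the conditions are $p<\frac14$ and $p\le\frac16$, respectively. By Theorems 3.1 and 4.1, the two classes have the same threshold in every dimension $n\ge3$.
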